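# Optimal consumption and investment over all adapted strategies under a uniform Value-at-Risk bound for logarithmic utility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We maximize logarithmic utility of consumption and terminal wealth in a Black–Scholes market when the Value-at-Risk is bounded at every time. Klüppelberg and Pergamenchtchikov solved this problem for deterministic strategies, under restrictions linking the quantile level, the risk bound and the horizon. We solve it over all adapted strategies and without those restrictions. We assume that the norm of the market price of risk stays away from zero and increases at a bounded rate. We use the upper quantile; the lower quantile gives the same supremum. The optimal strategy is unique. It is a feedback rule determined by one deterministic curve, which is the limit of an explicit monotone scheme. Unless the unconstrained optimum is feasible, no deterministic strategy is optimal, and the loss from using one tends to infinity as the risk bound tends to zero.

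## 1 Introduction

The consumption and investment problem for logarithmic utility has a simple solution in a Black–Scholes market (see Karatzas and Shreve [10]). A regulated investor, however, must also respect a limit on downside risk, and must do so during the whole investment period. This gives a control problem with a continuum of quantile constraints.

Klüppelberg and Pergamenchtchikov [12, 13] studied this problem for the Value-at-Risk (VaR) of Emmer, Klüppelberg and Korn [7]. Let $\theta$ be the market price of risk, $q_\alpha$ the normal $\alpha$-quantile and $\zeta$ the risk bound. Their main theorem for logarithmic utility, [12, Theorem 3.4], finds the best *deterministic* strategy when
$$|q_\alpha|\ge 2(T+1)\|\theta\|_T>0,\qquad \zeta<1-e^{-|q_\alpha|\|\theta\|_T+\|\theta\|_T^2/2}.\tag{1.1}$$
It is the unconstrained portfolio multiplied by a deterministic factor not exceeding one. Nguyen [16] extends the power utility results to jump-diffusions. Chouaf and Pergamenchtchikov [3] admit random strategies, but replace the quantile by a path-dependent expression which equals it in the deterministic case.

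For adapted strategies the true quantile constraint is not convex. Basak and Shapiro [1] solved the problem with one terminal constraint. Several dates are treated by Shi and Werker [17], Kraft and Steffensen [14], and Chen, Nguyen and Stadje [2]. Cuoco, He and Isaenko [4] bound the conditional risk of the current portfolio, which is a different constraint.

In this paper we solve the VaR problem of [12] over all admissible adapted strategies, without (1.1). In exchange we need the regularity condition (2.3) on $|\theta_t|$, which holds for any constant $\theta\neq0$. If $|\theta_t|$ is only bounded above and away from zero, we still obtain the value and a maximizing sequence. Expected Shortfall is not considered.

The resulting advice differs from that of [12]: *the factor multiplying the unconstrained portfolio should depend on current wealth, and if the unconstrained strategy violates the bound, this factor should sometimes exceed one.*

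Several ideas come from earlier work. The operation performed at a single date is that of [1]. The description by an American option and a nondecreasing process is known for wealth floors that hold almost surely [5, 6, 9]. Comparison with a rescaled solution is a standard device for free boundaries, and our crossing argument adapts Nakao's approach to pathwise uniqueness [15]. The main new step is to couple a forward recursion for the law of consumption with a backward recursion for wealth. Both preserve order, and this gives estimates that survive the passage to continuous monitoring.

Section 2 describes the model and Section 3 states the results. The proofs are in Section 4, with two technical lemmas proved in the Appendix.

## 2 Formulating the problem

### 2.1 The model and first results

We use the market of [12]. It has a bond with rate $r_t$ and $d$ stocks with drift $\mu_t$ and invertible volatility matrix $\sigma_t$. The coefficients are deterministic and càdlàg, and the filtration is generated by a $d$-dimensional Brownian motion $W$. Put
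$$\theta_t=\sigma_t^{-1}(\mu_t-r_t\mathbf 1),\quad \|\theta\|_t^2=\int_0^t|\theta_{t'}|^2dt',\quad R_t=\int_0^tr_{t'}dt',\quad \omega(t)=T-t+1 .$$
A control $\nu=(y,v)$ consists of $y_t=\sigma_t'\pi_t$, where $\pi_t$ are the fractions of wealth held in the stocks, and a consumption rate $v_t\ge0$. Wealth satisfies
$$dX_t=X_t(r_t+y_t'\theta_t-v_t)\,dt+X_ty_t'\,dW_t,\qquad X_0=x>0,\tag{2.1}$$
and the objective is
$$J(x,\nu)=\mathbf E\Big(\int_0^T\ln(v_tX_t)\,dt+\ln X_T\Big).$$
The class $\mathcal V$ consists of the progressively measurable controls with $\int_0^T(|y_t|^2+v_t+|\ln v_t|)dt<\infty$ a.s. for which the negative parts of the logarithms in $J$ are integrable. The deterministic ones form $\mathcal U$. Without constraints the optimum is (see [10])
$$y_t=\theta_t,\qquad v_t=1/\omega(t).\tag{2.2}$$

Except in Corollary 3.4, we assume that
$$\inf_{t\le T}|\theta_t|>0\quad\text{and}\quad t\mapsto|\theta_t|-Lt\ \text{ is nonincreasing for some }L\ge 0.\tag{2.3}$$

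It is convenient to use the clock $s=\|\theta\|_t^2\in[0,S]$, where $S=\|\theta\|_T^2$. A function of time keeps its name in both clocks, and $t$ always denotes calendar time. We have $dt=\kappa(s)ds$ with $\kappa=|\theta|^{-2}$, and $\omega(s)=1+\int_s^S\kappa$. By (2.3), $\kappa$ lies between two positive constants and, for some $L_1$,
$$\kappa(s')\ge e^{-L_1(s'-s)}\kappa(s),\qquad s\le s'.\tag{2.4}$$

Let $Y=X/(xe^{R})$ and $c=vY$. Then $J(x,\nu)=J_0(x)+I(\nu)$, where
$$J_0(x)=(T+1)\ln x+\int_0^T\omega(t) r_t\,dt,\qquad I(\nu)=\mathbf E\Big(\int_0^S\kappa\ln c\,ds+\ln Y_S\Big).$$
Define
$$\xi_t=\int_0^t\theta'\,dW+\tfrac12\|\theta\|_t^2,\qquad d\mathbf Q=e^{-\xi_T}d\mathbf P .$$
In the new clock $\xi$ is a Brownian motion with drift $1/2$ under $\mathbf P$ and drift $-1/2$ under $\mathbf Q$.

For every control, $Y+\int c\kappa\,ds$ is a local $\mathbf Q$-martingale. Equivalently, $e^{-\xi}Y+\int e^{-\xi}c\kappa\,ds$ is a local $\mathbf P$-martingale. Conversely, by martingale representation, every positive pair $(Y,c)$ with this property and $Y_0=1$ comes from a control.

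Finally, with $\mathcal N$ standard normal, set
$$\Pi_hf(w)=\mathbf Ef(w-h/2+\sqrt h\,\mathcal N).$$
This semigroup has generator $\mathcal L=\frac12(\partial_w^2-\partial_w)$ and leaves $e^w$ fixed.

## 3 Optimization with constraints: main results

### 3.1 Value-at-Risk constraints

Fix $0<\alpha<1/2$ and $0<\zeta<1$, and write $q=|q_\alpha|$ and $k=1-\zeta$. The VaR at time $t$ is $xe^{R_t}$ minus the $\alpha$-quantile of $X_t$, and it must not exceed $\zeta xe^{R_t}$. With the upper quantile, as in [1], the problem is
$$\max_{\nu\in\mathcal V}J(x,\nu)\quad\text{subject to}\quad \mathbf P(Y_t<k)\le\alpha\ \text{ for all }0\le t\le T.\tag{3.1}$$
The lower quantile is used in [12]. The two agree on $\mathcal U$, and Corollary 3.3 compares them on $\mathcal V$.

To describe the solution, fix $0<\lambda<1$ and introduce the *dates* $s_i=S(1-\lambda^{2i})$, $i\ge1$. Put $s_0=0$.

**Forward step.** Given $z\in\mathbb R$ and a sequence $a=(a_i)_{i\ge1}$, start from $F(0,\cdot)=\mathbf 1_{[z,\infty)}$ and set
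$$F(s,\cdot)=\Pi_{s-s_i}F(s_i,\cdot)\quad(s_i\le s<s_{i+1}),\qquad
F(s_i,w)=\begin{cases}\min(F(s_i-,w),\alpha),&w<a_i,\\ F(s_i-,w),&w\ge a_i.\end{cases}$$
Let $b_i$ be the unique root of $F(s_i-,\cdot)=\alpha$. We write $b=\mathcal B(z,a)$.

**Backward step.** Given a bounded sequence $b$, set
$$u(s_i-,w)=\max\big(u(s_i,w),\,k\mathbf 1_{\{w\ge b_i\}}\big),$$
$$u(s,w)=(\omega(s)-\omega(s_i))e^w+\Pi_{s_i-s}u(s_i-,\cdot)(w)\qquad(s_{i-1}\le s<s_i).$$
Start this recursion from $u(s,w)=\omega(s)e^w$ for $s\ge s_m$, and take the increasing limit as $m\to\infty$. Each $u(s,\cdot)$ is an increasing homeomorphism of $\mathbb R$ onto $(0,\infty)$. Let $a_i$ be the root of $u(s_i,\cdot)=k$. We write $a=\mathcal A(b)$.

**Lemma 3.1.** *Let $\zeta\le(T+1)e^z\le1$. The iterates*
$$a^{(0)}\equiv-\infty,\qquad b^{(j)}=\mathcal B(z,a^{(j)}),\qquad a^{(j+1)}=\mathcal A(b^{(j)})$$
*increase and converge uniformly to bounded sequences with $b=\mathcal B(z,a)$ and $a=\mathcal A(b)$. For some such $z$ the limit satisfies $u(0,z)=1$.*

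The proof is in Appendix A.1. Choose such a $z$, denote the resulting objects by $z^\lambda,a^\lambda,b^\lambda,F^\lambda,u^\lambda$, and put
$$\Gamma(\lambda)=\int_0^S\kappa(s)\int_{\mathbb R} w\,F^\lambda(s,dw)\,ds+\lim_{s\uparrow S}\int_{\mathbb R}\ln u^\lambda(s,w)\,F^\lambda(s,dw).$$

For a continuous curve $\beta$ on $[0,S]$ define
$$u_\beta(s,w)=\omega(s)e^w+\mathbf E_{\mathbf Q}\Big[\big(k-\omega(\tau)e^{w+\xi_\tau-\xi_s}\big)^+\mathbf 1_{\{w+\xi_\tau-\xi_s\ge\beta(\tau)\}}\Big].\tag{3.2}$$
Here $\tau$ is the first time in $[s,S]$ at which $w+\xi_\cdot-\xi_s$ meets $\beta$, and $\tau=S$ if there is none.

**Theorem 3.2.** *Assume (2.3). For all $T>0$, $0<\alpha<1/2$ and $0<\zeta<1$ the following hold.*

*(i) As $\lambda\uparrow1$, $z^\lambda$ converges to a number $z$. There is a continuous curve $\beta$ on $[0,S]$ with*
$$\max_{s_i\le S'}|a_i^\lambda-\beta(s_i)|\to0\qquad\text{for every }S'<S.$$
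*The function $u=u_\beta$ is continuous on $[0,S)\times\mathbb R$. In $w$ it is increasing, locally bi-Lipschitz, and smooth off the curve. Moreover $u(s,\beta(s))=k$.*

*(ii) Problem (3.1) has a solution $\nu^*$, unique up to null sets. Before the horizon it is given by*
$$X^*=xe^{R}\,u(s,w^*_s),\qquad y^*=\frac{\partial_wu(s,w_s^*)}{u(s,w_s^*)}\,\theta,\qquad v^*=\frac{e^{w_s^*}}{u(s,w_s^*)}.\tag{3.3}$$
*Here $w^*=z+\xi+\ell$, where $\ell$ is adapted, continuous and nondecreasing, with $\ell_0=0$. The process $\ell$ grows only at times $s$ at which both $Y_s^*=k$ and $\mathbf P(Y_s^*<k)=\alpha$.*

*(iii) The optimal value is*
$$J(x,\nu^*)=J_0(x)+\lim_{\lambda\uparrow1}\Gamma(\lambda)=J_0(x)+\inf_{0<\lambda<1}\Gamma(\lambda).$$

The first equation in (3.3) determines $w_s^*$ from current wealth, so (3.3) is a feedback rule.

**Corollary 3.3.** *Assume (2.3) and define the VaR by the lower quantile. Then $\nu^*$ satisfies the bound for all $t<T$. The supremum of $J$ over the controls in $\mathcal V$ that satisfy it on $[0,T]$ equals $J(x,\nu^*)$.*

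**Corollary 3.4.** *Assume only that $|\theta|$ is bounded above and away from zero. Choose Lipschitz functions $\kappa_n\to\kappa$ a.e. on $[0,S]$, lying between two fixed positive constants. Let $(Y^n,c^n)$ be the optimum of Theorem 3.2 for the weight $\kappa_n$ and the same process $(\xi_s)_{s\le S}$. Then the pairs $(Y^n,c^n\kappa_n/\kappa)$ are feasible for (3.1), and their values converge to its supremum.*

### 3.2 Comparison with deterministic strategies

The unconstrained control (2.2) is feasible exactly when
$$\ln\frac{T+1}{\omega(t)}+q\|\theta\|_t-\frac12\|\theta\|_t^2\le-\ln(1-\zeta)\qquad\text{for all }t\le T.\tag{3.4}$$
In that case it equals $\nu^*$. Under (1.1), inequality (3.4) fails at $t=T$.

**Theorem 3.5.** *Assume (2.3).*

*(i) Suppose that (3.4) fails. At every sufficiently small positive time, the factor $\partial_wu/u$ in (3.3) exceeds one with positive probability and is below one with positive probability. In particular, no deterministic control solves (3.1).*

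*(ii) For every $\zeta\in(0,1)$,*
$$I(\nu^*)\ge\int_0^T\ln|\theta_t|^2dt+T\Big[(1-\alpha)\ln\Big(\alpha-\frac{\alpha^2}2\Big)+\alpha\ln\frac{1-\alpha^2}2\Big].$$
*With $t_0=\max\{t\le T:\|\theta\|_t\le q\}$, every feasible $\nu\in\mathcal U$ satisfies*
$$I(\nu)\le\frac12\int_0^T\omega(t)|\theta_t|^2dt+t_0\ln\frac{-\ln(1-\zeta)}{t_0}.$$

### 3.3 Conclusion

Deterministic coefficients do not make the constrained optimum deterministic. When (1.1) and (2.3) hold, the value in [12, Theorem 3.4] is strictly below $J(x,\nu^*)$. By Theorem 3.5(ii), an investor restricted to $\mathcal U$ needs at least a constant times $\zeta^{-t_0/(T+1)}$ as much initial capital to reach the same utility, as $\zeta\to0$.

## 4 Auxiliary results and proofs

Throughout, $z$ lies in the interval of Lemma 3.1, so $z<0$. Unless stated otherwise, constants $C$ do not depend on $\lambda$.

Consider the forward step with $a\le0$. Then $F(s,\cdot)$ is the distribution function under $\mathbf P$ of $w_s=z+\xi_s+\ell_s$, where $\ell$ is constant between dates and
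$$w_{s_i}=a_i\ \text{ if } b_i\le w_{s_i-}<a_i,\qquad w_{s_i}=w_{s_i-}\ \text{ otherwise}.$$
All moves are upward and end in $(-\infty,0]$. Hence
$$z+\xi_s\le w_s\le2\sup|\xi|,\qquad z-\tfrac12q^2\le z+\tfrac12s_i-q\sqrt{s_i}\le b_i\le C.\tag{4.1}$$
Put $g=\alpha-F$. A date can only increase $g$, and it leaves $g^+$ unchanged. With Jensen's inequality this gives, for $s<s'$,
$$g(s',\cdot)\ge\Pi_{s'-s}g(s,\cdot),\qquad g^+(s',\cdot)\le\Pi_{s'-s}g^+(s,\cdot).\tag{4.2}$$
The same holds with left limits at $s'$.

In the backward step put $p=u-\omega e^w$. The recursion says that $p$ is the $\mathbf Q$-value of an option which may be exercised at any later date $s_i$, with payoff $(k-\omega(s_i)e^w)^+\mathbf 1_{\{w\ge b_i\}}$. The function $k\min(1,e^{w-\inf b})$ is superharmonic and dominates this payoff. So, for $b$ as in (4.1),
$$0\le p\le k\min(1,Ce^w),\qquad e^w\le u\le Ce^w,\qquad -C\le a_i\le\ln k.\tag{4.3}$$
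As in (4.2), for $s<s'$,
$$u(s,w)\ge(\omega(s)-\omega(s'))e^w+\Pi_{s'-s}u(s',\cdot)(w),\tag{4.4}$$
$$(u(s,w)-k)^+\le(\omega(s)-\omega(s'))e^w+\Pi_{s'-s}(u(s',\cdot)-k)^+(w).\tag{4.5}$$

To describe $u$ near the horizon, let
$$U_\gamma(w)=\max(e^w,k\mathbf 1_{\{w\ge\gamma\}}),\qquad \gamma(s)=\min\big(\ln k,\inf_{s_i>s}b_i\big),\qquad \gamma_*=\lim_{s\uparrow S}\gamma(s).$$

**Lemma 4.1.** *(a) For every $\eta>0$, uniformly in $\lambda$ and $b$,*
$$\sup_{|w-\gamma(s)|\ge\eta}\frac{|u(s,w)-U_{\gamma(s)}(w)|}{1+e^w}\to0\qquad(s\uparrow S).$$
*(b) The root of $u(s,\cdot)=k$ tends to $\gamma_*$. It is at most $\gamma_*+o(1)$, uniformly over sequences $b$ with a common lower bound.*

**Proof.** (a) Fix $0<\eta'<\eta/2$. With $\mathbf Q$-probability tending to one, $\xi$ oscillates by less than $\eta'$ on $[s,S]$. Consider this event.

If $w\le\gamma(s)-\eta$, all payoffs vanish. If $w\ge\gamma(s)+\eta$, all payoffs are at most $(k-e^{w-\eta'})^+$. If in addition $\gamma(s)<\ln k$, then exercise at a fixed date with $b_i<\gamma(s)+\eta/2$ pays at least $k-\omega(s)e^{w+\eta'}$. Payoffs lie in $[0,1]$, $\omega(s)\to1$, and $\eta'$ is arbitrary. This proves (a).

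(b) For $w<\gamma_*$, part (a) gives $u(s,w)\to e^w<k$. Letting $s'\uparrow S$ in (4.4) gives
$$u(s,\gamma_*+\eta)\ge(\omega(s)-1)e^{\gamma_*}+k\,\mathbf Q(\xi_S-\xi_s>-\eta).$$
The first term is of order $S-s$, and the probability is $1-o(S-s)$. So the right side exceeds $k$ for $s$ near $S$. ∎

The next lemma will be used at both ends of the time interval.

**Lemma 4.2.** *Let $h_j\downarrow0$. Let $g_j$ be measurable functions with $|g_j(w)|\le C(1+e^w)$ and $g_{j+1}\ge\Pi_{h_j-h_{j+1}}g_j$. If $\liminf_j\Pi_{h_j}g_j^+(w)>0$ at a point $w$, then $\Pi_{h_j}g_j(w)>0$ for some $j$.*

**Proof.** Under $\mathbf Q$ the variables $g_j(w+\xi_{h_j})$ form a dominated backward supermartingale. They converge a.s. and in $L^1$, and the limit is constant by Blumenthal's zero-one law. By assumption this constant has a nonzero positive part, so it is positive. ∎

### 4.1 Results and proofs of Section 3.1

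Fix $\lambda$, and let $w^\lambda$ be the process above for the pair of Lemma 3.1. Put
$$Y_s^\lambda=u^\lambda(s,w^\lambda_s),\qquad c^\lambda=e^{w^\lambda}.$$
Since $u^\lambda(s_i,a^\lambda_i)=k$, we have $u^\lambda(s_i-,w^\lambda_{s_i-})=u^\lambda(s_i,w^\lambda_{s_i})$. Hence $Y^\lambda+\int c^\lambda\kappa\,ds$ is a continuous $\mathbf Q$-martingale starting from $1$. By (4.1) and (4.3) it extends to $[0,S]$ and defines a control $\nu^\lambda\in\mathcal V$ with $I(\nu^\lambda)=\Gamma(\lambda)$. Moreover,
$$\mathbf P(Y^\lambda_{s_i}<k)\le\alpha,\quad\text{with equality if }b_i^\lambda<a_i^\lambda.\tag{4.6}$$

**Proposition 4.3.** *Let $\nu\in\mathcal V$ satisfy $\mathbf P(Y_{s_i}<k)\le\alpha$ for all $i$. Define*
$$\hat w^\lambda_s=u^\lambda(s_i,\cdot)^{-1}(Y_{s_i})+\xi_s-\xi_{s_i},\qquad s_i\le s<s_{i+1},$$
*and $\Lambda(x)=x-1-\ln x\ge0$. Then*
$$I(\nu)+\mathbf E\int_0^S\Lambda\big(c_se^{-\hat w^\lambda_s}\big)\kappa\,ds\le\Gamma(\lambda).\tag{4.7}$$

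**Proof.** We write $u,p,a,b,\hat w$ without the index $\lambda$, and use $x$ for a value of $Y$. Define
$$H(s,w)=\int_w^\infty e^{-w'}p(s,w')\,dw',\qquad \phi(s,w,x)=\omega(s)(w-1)-H(s,w)+e^{-w}x,$$
and $\Psi(s,x)=\min_w\phi(s,w,x)$. Since $\partial_w\phi=e^{-w}(u-x)$, the minimum is attained where $u(s,w)=x$. By (4.3),
$$|\Psi(s,x)|\le C(1+|\ln x|).$$
The family $(\ln Y_s)$ is uniformly integrable. Indeed, $\mathbf Ee^{-\xi_s}Y_s\le1$, and Jensen's inequality gives $\ln Y_s-\xi_s\ge\mathbf E(\ln Y_S-\xi_S\mid\mathcal F_s)$.

*At a date.* Let $m_i=\int e^{-w}\big(u(s_i-,w)-u(s_i,w)\big)dw$. This is nonnegative, and it is positive only if $b_i<a_i$. We claim that
$$\phi(s_i-,w,x)\ge\Psi(s_i,x)-m_i\mathbf 1_{\{x<k\}},\quad\text{with equality if }x=u(s_i-,w).\tag{4.8}$$
The difference $\phi(s_i,w,x)-\phi(s_i-,w,x)$ lies in $[0,m_i]$. It equals $m_i$ for $w\le b_i$ and vanishes for $w\ge a_i$. This proves (4.8) for $x<k$, because $x=u(s_i-,w)<k$ forces $w<b_i$ and $u(s_i,w)=x$. For $x\ge k$, both functions of $w$ are nonincreasing on $(-\infty,a_i]$ and agree afterwards. They therefore have the same minimum, and (4.8) follows.

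*Between dates.* On $[s_i,s_{i+1})$ the process $H(s,\hat w_s)$ is a $\mathbf P$-martingale, by the change of measure from $\mathbf Q$ to $\mathbf P$. The process $e^{-\hat w}Y+\int_{s_i}^{\cdot} e^{-\hat w}c\kappa\,ds$ is a supermartingale with bounded initial value. Also
$$d\big(\omega(\hat w-1)\big)=-\kappa(\hat w-1)ds+\omega\,d\xi,\qquad \hat w-1+ce^{-\hat w}=\ln c+\Lambda(ce^{-\hat w}).$$
Summing over the intervals and using (4.8), we obtain
$$\mathbf E\int_0^{s_n}\big(\ln c+\Lambda(ce^{-\hat w})\big)\kappa\,ds+\mathbf E\Psi(s_n,Y_{s_n})\le\Psi(0,1)+\frac12\int_0^{s_n}\omega\,ds+\alpha\sum_{i\le n}m_i.\tag{4.9}$$
For $\nu^\lambda$ we have $\hat w=w^\lambda$, the term with $\Lambda$ vanishes, and (4.6) gives equality in (4.9).

*At the horizon.* By Lemma 4.1(a), $\Psi(s,\cdot)$ converges locally uniformly to the function $\Psi_*$ defined with $\omega=1$ and $u=U_{\gamma_*}$. Hence $\mathbf E\Psi(s_n,Y_{s_n})\to\mathbf E\Psi_*(Y_S)$. The proof of (4.8), applied to $e^w$ and $U_{\gamma_*}$, gives
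$$\Psi_*(x)\ge\ln x-m_*\mathbf 1_{\{x<k\}},\quad\text{with equality for }x\notin[e^{\gamma_*},k).$$
Here $m_*\ge0$, and $m_*=0$ if $\gamma_*=\ln k$. Continuity of paths gives $\mathbf P(Y_S<k)\le\alpha$, so
$$\mathbf E\Psi_*(Y_S)\ge\mathbf E\ln Y_S-\alpha m_*.\tag{4.10}$$

It remains to prove equality in (4.10) for $\nu^\lambda$ when $\gamma_*<\ln k$. On $\{w^\lambda_{S-}<\gamma_*\}$ we have $Y_S^\lambda<e^{\gamma_*}$. Since $\mathbf P(Y_S^\lambda<k)\le\alpha$, it suffices to show that this event has probability at least $\alpha$.

Suppose its probability is $\alpha-\delta$ with $\delta>0$. Let $s'\uparrow S$ in the second inequality of (4.2), at a point $w<\gamma_*$, and then let $w\uparrow\gamma_*$. This gives $\Pi_{S-s}g^+(s,\cdot)(\gamma_*)\ge\delta$ for every $s<S$. By Lemma 4.2,
$$\Pi_{S-s}g(s,\cdot)(\gamma_*)>0\quad\text{for some }s<S.$$
But $0=g(s_i-,b_i)\ge\Pi_{s_i-s}g(s,\cdot)(b_i)$ for $s_i>s$, and $b_i\to\gamma_*$ along a subsequence. This is a contradiction.

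Now subtract from (4.9) the corresponding equality for $\nu^\lambda$ and let $n\to\infty$. This gives (4.7). ∎

From now on let $\lambda_n\uparrow1$ be any sequence, and replace the index $\lambda_n$ by $n$. We pass to subsequences without changing notation. In particular $z^n\to z$.

**Lemma 4.4.** *Along a subsequence there is $\bar s\in(0,S/3)$ such that*
$$a_i^n<z^n+\tfrac12s_i-q\sqrt{s_i}\qquad\text{whenever }s_i\le3\bar s.$$
*Thus no path is moved up to time $3\bar s$, either for $a^n$ or for the iterates leading to it.*

**Proof.** Take $h_j\downarrow0$. By Helly's theorem we may assume $u^n(h_j,\cdot)-k\to g_j$ pointwise for every $j$. Since $u^n(0,z^n)=1$, inequality (4.5) gives $\liminf_j\Pi_{h_j}g_j^+(z)\ge\zeta$. By (4.4) and Lemma 4.2, $\Pi_{h_j}g_j(z)>0$ for some $j$. Hence there are $\eta,\bar s>0$ such that, for large $n$ and $s\le3\bar s$,
$$u^n(s,z^n-\eta)-k\ge\Pi_{h_j-s}\big(u^n(h_j,\cdot)-k\big)(z^n-\eta)>0.$$
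So $a_i^n<z^n-\eta$ for these dates. Decrease $\bar s$ until $q\sqrt{3\bar s}\le\eta$. ∎

We next record estimates that hold for the limit pairs and for all iterates.

The dates have no effect on $\{w>0\}$. There $p$ solves $\partial_sp+\mathcal Lp=0$ with terminal value $0$, and $F$ solves $\partial_sF=\mathcal LF$ with initial value $1$. Extend $p$ by $0$ after $S$ and $F$ by $1$ before $0$. Both take values in $[0,1]$, so interior estimates for the heat equation bound their first derivatives on $\{w\ge1\}$ by an absolute constant. We can therefore fix $M\ge2$, larger than the upper bound for $b_i$ in (4.1), such that
$$1\le\partial_wu\le Ce^w,\qquad|\partial_su|\le Ce^w,\qquad|\partial_sF|+|\partial_wF|\le C\qquad(w\ge M-1).\tag{4.11}$$
A path of $z^n+\xi$ that stays positive on $[\bar s/2,s]$ is not moved up to time $s$. The density contributed by such paths gives
$$\partial_wF\ge C^{-1}\quad\text{for }\bar s\le s<S\text{ and }w\text{ in a given compact subset of }(0,\infty).\tag{4.12}$$

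The dates were chosen to fit a parabolic scaling. For a constant $K$ put
$$s^\sharp=S-\lambda_n^2(S-s),\qquad w^\sharp=w+(1-\lambda_n)(K-w),$$
so that $s_i^\sharp=s_{i+1}$. The following lemma is proved in Appendix A.2.

**Lemma 4.5.** *There is $K>M$ such that, for all large $n$,*
$$u^n(s^\sharp,w^\sharp)\ge u^n(s,w),\qquad F^n(s^\sharp,w^\sharp)\ge F^n(s,w)\qquad(\bar s\le s<S,\ w\le M).$$

**Proposition 4.6.** *Along a subsequence, $u^n$ converges locally uniformly on $[0,S)\times\mathbb R$ to a continuous function $u$. On each compact subset, for some $C\ge1$,*
$$C^{-1}(w'-w)\le u(s,w')-u(s,w)\le C(w'-w)\qquad(w<w').\tag{4.13}$$
*The root $\beta(s)$ of $u(s,\cdot)=k$ extends continuously to $[0,S]$, and $u=u_\beta$. The function $u-\omega e^w$ is smooth off the curve. For $0<s<S$, every pointwise limit of $F^n(s,\cdot)$ is continuous and strictly increasing.*

**Proof.** *Small times.* For $s\le2\bar s$, (4.4) is an equality with $s'=3\bar s$, by Lemma 4.4. This gives equicontinuity and (4.13) there.

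*Regularity in $w$.* Let $s\in[\bar s,S']$, possibly depending on $n$, where $S'<S$. Put $h=s^\sharp-s\ge(1-\lambda_n)(S-S')$. For any $N>0$ we have $w^\sharp\le w+C_1h$ on $[-N,M]$, with $C_1=(K+N)/(S-S')$. Write $f_n=u^n(s,\cdot)$. Then (4.4) and Lemma 4.5 give
$$f_n(w)\ge\Pi_hu^n(s^\sharp,\cdot)(w)\ge\Pi_hf_n(w-C_1h)-o(h),$$
locally uniformly on $(-N,M)$. The error comes from Gaussian tails.

Integrate against a nonnegative test function and divide by $h$. Every pointwise limit $f$ of $f_n$ then satisfies $f''\le(2C_1+1)f'$ in distributions. Thus $e^{-(2C_1+1)w}f'(w)$ is nonincreasing on $(-N,M)$. It follows that
$$f'(w)\le e^{2C_1+1}\big(f(w)-f(w-1)\big)\qquad(-N+1<w<M).$$
It also follows that $f'$ has a positive lower bound, because $f'\ge1$ on $[M-1,M]$. Together with (4.3) and (4.11), this shows that all such limits satisfy (4.13) with common constants. The functions $f_n$ are monotone, so their convergence is locally uniform.

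*Regularity in time.* Take times $s\le s'$ in $[\bar s,S']$, depending on $n$, with $s'-s\to0$. Let $s''$ be the first iterate of $s$ under $\sharp$ that is at least $s'$. Along a subsequence, the sections of $u^n$ at these three times have continuous limits $f_0,f_1,f_2$.

Inequality (4.4) gives $f_0\ge f_1\ge f_2$. Iterating Lemma 4.5 gives $f_2\ge f_0$ on $(-\infty,M)$, since the total shift in $w$ tends to zero. For $w\ge M-1$ the limits agree by (4.11). So $(u^n)$ is asymptotically equicontinuous, and the Arzelà–Ascoli argument gives $u$.

*Identification of $u$.* By (4.13), $\beta$ is continuous on $[0,S)$, and $a_i^n-\beta(s_i)\to0$ uniformly for $s_i\le S'$. A date changes $u^n$ only on $[b_i^n,a_i^n)$, where $u^n(s_i-,\cdot)=k$. By (4.13), these intervals shrink uniformly to the curve.

Therefore $p=u-\omega e^w$ solves $\partial_sp+\mathcal Lp=0$ off the curve. It is bounded and continuous, and it equals $k-\omega e^\beta\ge0$ on the curve. By Helly's theorem we may assume that the monotone functions $\gamma^n(\cdot)$ converge pointwise. Then Lemma 4.1(a) and (4.4) pass to the limit, and the proof of Lemma 4.1(b) applies to $u$. Thus $\beta(S):=\lim_{s\uparrow S}\beta(s)$ exists, and $u(s,\cdot)\to U_{\beta(S)}$ locally uniformly off $\beta(S)$. Optional stopping gives (3.2).

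*Limits of $F^n$.* For $s\le3\bar s$ the limit $f$ is Gaussian. For later $s$, Lemma 4.5 and (4.2) give
$$F^n(s,w)\le\Pi_hF^n(s,\cdot)(w+C_1h)\qquad(-N\le w\le M).$$
As above, $e^{(2C_1-1)w}f'(w)$ is nondecreasing on $(-N,M)$. In particular $f$ is continuous there.

Paths that stay below $z^n-q^2/2$ after time $\bar s$ are never moved, so $f>0$ everywhere. Also $f(-\infty)=0$ by (4.1). Hence $f'$ is positive at arbitrarily negative points, and therefore on all of $(-\infty,M)$. For $w\ge M-1$ use (4.11) and (4.12). ∎

The next lemma gives convergence of the strategies in the original Brownian filtration.

**Lemma 4.7.** *Fix $S'<S$ and $N>0$. Consider two controls with wealths $Y^1,Y^2$ and consumptions $e^{w^1},e^{w^2}$, where each $w^j-\xi$ is nondecreasing and right-continuous. Let $\rho\le S'$ be a stopping time such that, on $[0,\rho)$,*
$$|\xi_s|\le N,\qquad|w^j_s|\le N,\qquad|Y^j_s-u(s,w^j_s)|\le\eta\qquad(j=1,2).$$
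*Then $\mathbf E_{\mathbf Q}|Y^1_\rho-Y^2_\rho|$ has a bound, independent of the controls and of $\rho$, which tends to zero with $\eta$.*

**Proof.** Put $\Delta=Y^1-Y^2$ and $\delta=w^1-w^2$. The total variation of $\delta$ on $[0,\rho)$ is at most $6N$. With $C$ from (4.13),
$$|\delta|\le2C\eta\ \text{ if }\Delta\delta\le0,\qquad\quad |\delta|\ge(|\Delta|-2\eta)/C.\tag{4.14}$$

Fix $m$, assume $\eta\le2^{-m}/(8C^2)$, and put $h_j=2^{-j}$ for $1\le j\le m$. Let $n_j$ count the passages of $|\Delta|$ from $0$ to $h_j$ completed before $\rho$. By (4.14), during each of them $|\delta|$ crosses the interval $(h_j/(4C),h_j/(2C))$. These intervals are disjoint, so
$$\sum_{j\le m}h_jn_j\le24CN.$$

Now fix $j$ and consider the periods from the end of such a passage to the next zero of $\Delta$, stopped at $\rho$. The increments of $|\Delta|$ over these periods sum to at least $|\Delta_\rho|-h_j-h_jn_j$. During each period $\Delta$ has constant sign, and the $\mathbf Q$-drift of $|\Delta|$ is
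$$-\operatorname{sgn}(\Delta)\,(e^{w^1}-e^{w^2})\,\kappa\le C'\eta$$
by (4.14). The martingale part of $\Delta$, stopped at $\rho$, is bounded. Hence
$$\mathbf E_{\mathbf Q}|\Delta_\rho|\le h_j+h_j\mathbf E_{\mathbf Q}n_j+C'S\eta.$$
Averaging over $j$ gives the bound $(1+24CN)/m+C'S\eta$, and $m$ is arbitrary. ∎

**Proof of Theorem 3.2.**

*Existence.* Apply Lemma 4.7 to $\nu^n$ and $\nu^{n'}$. Stop at $S'$, or earlier if $|\xi|$ reaches a given level or $|Y^n-Y^{n'}|$ reaches a given $\varepsilon>0$. By (4.1) and Proposition 4.6 the hypotheses hold with $\eta\to0$. So $Y^n$ converges in probability, uniformly on each $[0,S']$, to a continuous adapted process $Y^*$.

By (4.13), $w^n$ converges in the same sense to a continuous process $w^*=z+\xi+\ell$, with $\ell$ nondecreasing and $Y^*=u(s,w^*)$. The bounds (4.1) and (4.3) show that $Y^*+\int e^{w^*}\kappa\,ds$ is a square integrable $\mathbf Q$-martingale and that $Y^*\ge e^{z+\xi}$. It extends continuously to $S$ and defines $\nu^*\in\mathcal V$ with $c^*=e^{w^*}$.

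For $s<S$ choose dates converging to $s$. Then (4.6) gives $\mathbf P(Y^*_s<k)\le\alpha$. Continuity of paths gives the same at $S$. So $\nu^*$ is feasible.

*Optimality.* The consumption parts of $I(\nu^n)$ converge by dominated convergence. The variables $Y^n_S$ are bounded in $L^2(\mathbf Q)$. Their conditional expectations given $\mathcal F_s$ converge to those of $Y_S^*$ for every $s<S$. Since $\mathcal F_{S-}=\mathcal F_S$, they converge weakly to $Y_S^*$. As $e^{\xi_S}/Y_S^*$ is bounded, concavity gives
$$\mathbf E\ln Y^n_S-\mathbf E\ln Y^*_S\le\mathbf E_{\mathbf Q}\Big[\frac{e^{\xi_S}}{Y_S^*}\,(Y_S^n-Y_S^*)\Big]\to0.$$
Thus $\limsup\Gamma(\lambda_n)\le I(\nu^*)$. By Proposition 4.3, $I(\nu)\le\Gamma(\lambda)$ for every feasible $\nu$ and every $\lambda$. Hence $\nu^*$ is optimal and $\Gamma(\lambda_n)\to I(\nu^*)$.

*Form of the control.* A move of $w^n$ ends at $a_i^n$, which is uniformly close to the curve on $[0,S']$. So $\ell$ is locally constant while $w^*\ne\beta$. By Proposition 4.6, $\mathbf P(w_s^*=\beta(s))=0$ for $0<s<S$. Itô's formula off the curve now gives (3.3).

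Suppose that $s<S$ is a limit of dates with $b_i^n<a_i^n$. Then $s>0$, and (4.6) gives $\mathbf P(Y_s^*\le k)\ge\alpha$. Hence $\mathbf P(Y_s^*<k)=\alpha$. Near any other time there are no moves for large $n$, so $\ell$ is constant there.

*Uniqueness.* Let $\nu$ be optimal and put $\hat w_s=u(s,\cdot)^{-1}(Y_s)$. This process is continuous, and $\hat w^n\to\hat w$ pathwise. By (4.7) and Fatou's lemma, $c=e^{\hat w}$ almost everywhere. We show that $D=e^{\xi-\hat w}$ is nonincreasing, by postponing some consumption.

In calendar time take intervals $E_1=[t_1,t_1']$ and $E_2=[t_2,t_2']$ with $t_1<t_1'\le t_2<t_2'<T$. Take an event $A\in\mathcal F_{t_2}$, and put $\chi_t=\mathbf 1_{\{D_t\le N\}}$. Reduce consumption on $E_1$ by $\varepsilon e^{\xi_t}\chi_t\mathbf P(A\mid\mathcal F_t)$, where $\varepsilon<1/(2N)$. Up to $t_2$ the savings finance the additional wealth
$$\varepsilon e^{\xi_t}\,\mathbf P(A\mid\mathcal F_t)\int_{E_1\cap[0,t]}\chi .$$
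Spend it by adding $\varepsilon e^{\xi_t}\mathbf 1_A|E_2|^{-1}\int_{E_1}\chi$ to consumption on $E_2$.

Wealth is never lowered, so the new control is feasible. Its derivative of $I$ at $\varepsilon=0+$ is therefore nonpositive:
$$\mathbf E\Big[\mathbf 1_A\int_{E_1}\chi\,dt\cdot\frac1{|E_2|}\int_{E_2}D\,dt\Big]\le\mathbf E\Big[\mathbf 1_A\int_{E_1}\chi D\,dt\Big].$$
Shrink $E_2$ to $t_2$ and use Fatou's lemma. Since $A$ is arbitrary, $D_{t_2}\int_{E_1}\chi\le\int_{E_1}\chi D$ a.s. Let $N\to\infty$ and shrink $E_1$ to $t_1$. This gives $D_{t_2}\le D_{t_1}$.

After localization, Lemma 4.7 applies to $\nu$ and $\nu^*$ with $\eta=0$. Thus $Y=Y^*$ and $\nu=\nu^*$.

*Convergence of the whole family.* For $0<s<S$ the variable $w_s^*=\ln c_s^*$ has full support, by Proposition 4.6. So the identity $Y_s^*=u(s,w_s^*)$ determines $u$, and hence $\beta$ and $z$, from the unique optimum. All subsequential limits coincide, which completes (i) and (iii). ∎

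**Proof of Corollary 3.3.** The bound for the lower quantile means that $\mathbf P(Y_t\le k')<\alpha$ for every $k'<k$. It implies the constraint in (3.1). It holds for $\nu^*$ when $0<t<T$, because $Y_t^*$ has a strictly increasing distribution function on $(0,\infty)$. It is trivial at $t=0$, and it holds at $T$ if $\mathbf P(Y_T^*<k)<\alpha$.

In the remaining case choose $t\in(0,T)$ with $\mathbf P(Y_t^*>1-\zeta/2,\ Y_T^*<k)>0$. Split $\{Y_t^*>1-\zeta/2\}$ into finitely many $\mathcal F_t$-events of probability at most $\varepsilon$. One of them meets $\{Y_T^*<k\}$ with positive probability. On that event switch at time $t$ to $y=0$ and a fixed positive rate $v$ small enough to keep $Y$ above $k$. The new control satisfies the bound on $[0,T]$. Both continuations have integrable utility, so the loss tends to zero with $\varepsilon$. ∎

**Proof of Corollary 3.4.** The weight $\kappa_n$ corresponds to a time-changed market with horizon $\int_0^S\kappa_n$ that satisfies (2.3). Consumption enters the wealth equation only through $c\kappa$, so the stated pairs are feasible. By (4.1), their values differ by $o(1)$ from the optimal values for $\kappa_n$.

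Conversely, let $(Y,c)$ be feasible for $\kappa$. Then $(Y,c\kappa/\kappa_n)$ is feasible for $\kappa_n$, and its value tends to that of $(Y,c)$ by dominated convergence. ∎

### 4.2 Results and proofs of Section 3.2

**Proof of Theorem 3.5.** (i) If $p\equiv0$, then (3.3) is the control (2.2), which is not feasible. So $p\not\equiv0$, and (4.4) gives $p(s,\cdot)>0$ for all small $s$.

We have $e^{-w}p(s,w)\to0$ as $w\to+\infty$ because $p$ is bounded. The same holds as $w\to-\infty$, by (3.2) and a Gaussian tail bound. Hence
$$\frac{\partial_wu}{u}-1=\frac{e^w}{u}\,\partial_w(e^{-w}p)$$
takes each sign on a set of positive Lebesgue measure. For small $s>0$ the variable $w_s^*$ is Gaussian, by Lemma 4.4. The claim follows.

(ii) Let $B_s=\xi_s-s/2$. Harrison and Shepp [8] proved that the equation $Z=B+(1-2\alpha)L^0(Z)$, with $L^0$ the symmetric local time, has a unique strong solution. It is a skew Brownian motion, with $\mathbf P(Z_s<0)=\alpha$ for $s>0$. By Tanaka's formula,
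$$\alpha Z^+-(1-\alpha)Z^-=\int\psi\,dB,\qquad\psi=\alpha\mathbf 1_{\{Z\ge0\}}+(1-\alpha)\mathbf 1_{\{Z<0\}}.$$
This is the oscillating Brownian motion of [11].

Take $y=\psi\theta$ and $v=(\psi-\psi^2/2)|\theta|^2$. Then $\ln Y=\int\psi\,dB$, so $\mathbf E\ln Y_t=0$ and $\mathbf P(Y_t<1)\le\alpha$ for all $t$. This control is feasible for every $\zeta$, and its value $\mathbf E\int_0^T\ln v_t\,dt$ is the stated lower bound.

For $\nu\in\mathcal U$ the constraint at $t_0$ reads
$$\int_0^{t_0}v_t\,dt+\tfrac12\|y\|_{t_0}^2+q\|y\|_{t_0}-\int_0^{t_0}y_t'\theta_t\,dt\le-\ln k .$$
Since $\|\theta\|_{t_0}\le q$, it implies $\int_0^{t_0}v_t\,dt\le-\ln k$. Moreover,
$$I(\nu)=\int_0^T\omega(t)\big(y_t'\theta_t-\tfrac12|y_t|^2\big)dt+\int_0^T(\ln v_t-\omega(t)v_t)\,dt\le\frac12\int_0^T\omega(t)|\theta_t|^2dt+\int_0^{t_0}\ln v_t\,dt .$$
Jensen's inequality completes the proof. ∎

## Appendix

### A.1 Proof of Lemma 3.1

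Write $u_b$ for the result of the backward step with the sequence $b$. Raising $z$ or $a$ lowers $F$, and raising $b$ lowers $u_b$. So $\mathcal B$ and $\mathcal A$ are nondecreasing. For $h\ge0$ the recursions give
$$\mathcal B(z+h,a+h)=\mathcal B(z,a)+h,\qquad u_{b+h}(s,w+h)\ge u_b(s,w).$$
The second relation implies $\mathcal A(b+h)\le\mathcal A(b)+h$. Thus both maps are 1-Lipschitz in the supremum norm.

The iterates increase. Apart from $a^{(0)}$ they are uniformly bounded, by (4.1) and (4.3). Let $a$ be the pointwise limit of $a^{(j)}$. Lemma 4.1(b) gives numbers $\gamma_*^{(j)}$ such that, as $i\to\infty$,
$$a_i^{(j+1)}\to\gamma_*^{(j)}\ \text{ for each }j,\qquad a_i^{(j+1)}\le\gamma_*^{(j)}+o(1)\ \text{ uniformly in }j.$$
Therefore $a_i\to\sup_j\gamma_*^{(j)}$. Dini's theorem on $\mathbb N\cup\{\infty\}$ shows that $a^{(j)}\to a$ uniformly. The Lipschitz property then gives uniform convergence of $b^{(j)}$ and both fixed point equations.

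Let $b(z)$ be the limit. Induction along the iteration gives $b(z)\le b(z+h)\le b(z)+h$. Hence
$$u_{b(z)}(0,z)\le u_{b(z+h)}(0,z+h)\le u_{b(z)}(0,z+h).$$
For fixed $\lambda$, the functions $u_b(0,w)=(T+1)e^w+\Pi_{s_1}p(s_1-,\cdot)(w)$ are locally Lipschitz, uniformly in $b$. So $z\mapsto u_{b(z)}(0,z)$ is continuous. It is at most $1$ when $(T+1)e^z=\zeta$ and at least $1$ when $(T+1)e^z=1$. Hence it takes the value $1$. ∎

### A.2 Proof of Lemma 4.5

Drop the index $n$ and put $\varepsilon=1-\lambda$. We have
$$0\le s^\sharp-s\le2S\varepsilon,\qquad w^\sharp-w\ge(K-M)\varepsilon\quad(w\le M).$$
Choose $K$ large, and then $n$ so large that $\varepsilon\le1/2$, $M^\sharp\le M+1$ and $\bar s^\sharp\le3\bar s$. The following three facts then hold for all iterates and for their limit.

1. Both asserted inequalities hold on the line $w=M$, for $\bar s\le s<S$. This follows from (4.11) and (4.12).
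2. The inequality for $F$ holds at $s=\bar s$. Indeed, on $[\bar s,3\bar s]$ the function $F(s,\cdot)$ is the normal distribution function with mean $z+s/2$ and variance $s$. So $\partial_sF\ge-C\partial_wF$ there, for $w\le M+1$.
3. For $w\le M$ we have $\lambda^2\kappa(s^\sharp)e^{w^\sharp}\ge\kappa(s)e^w$ and $\omega(s^\sharp)e^{w^\sharp}\ge\omega(s)e^w$. This follows from (2.4) and the boundedness of $\kappa$.

Call a sequence $(e_i)$ *regular* if $e_{i+1}\le e_i^\sharp$ whenever $s_i>\bar s$, where $\sharp$ acts as on the variable $w$. The sequence $a^{(0)}\equiv-\infty$ is regular.

*Forward step.* Let $a$ be regular and put $\widetilde F(s,w)=F(s^\sharp,w^\sharp)$. Between dates,
$$\partial_s\widetilde F-\mathcal L\widetilde F=\tfrac\varepsilon2\,\partial_w\widetilde F\ge0 .$$
By fact 1 and the maximum principle for bounded functions on $(-\infty,M]$, the inequality $\widetilde F\ge F$ is preserved between dates.

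It is also preserved at a date $s_i>\bar s$. If $\widetilde F$ is capped at $w$, then $w^\sharp<a_{i+1}\le a_i^\sharp$. So $w<a_i$, and $F$ is capped too.

Starting from fact 2, we obtain $\widetilde F\ge F$ for $s\ge\bar s$ and $w\le M$. Since $b_i\le M$, this gives $F(s_{i+1}-,b_i^\sharp)\ge\alpha$. Thus $b=\mathcal B(z,a)$ is regular.

*Backward step.* Let $b$ be regular and put $\widetilde u(s,w)=u(s^\sharp,w^\sharp)$. Between dates and for $w\le M$, fact 3 gives
$$\partial_s\widetilde u+\mathcal L\widetilde u=-\lambda^2\kappa(s^\sharp)e^{w^\sharp}-\tfrac\varepsilon2\,\partial_w\widetilde u\le-\kappa(s)e^w .$$
Let $u^{[m]}\le u$ be the recursion started at $s_m$. Then $\widetilde u\ge u^{[m]}$ at time $s_m$ by fact 3, and on the line $w=M$ by fact 1. The maximum principle carries this inequality backward between dates. It is preserved at a date $s_i>\bar s$, because $w\ge b_i$ implies $w^\sharp\ge b_{i+1}$.

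Letting $m\to\infty$ gives $\widetilde u\ge u$ for $s\ge\bar s$ and $w\le M$. For $a=\mathcal A(b)$ we obtain $u(s_{i+1},a_i^\sharp)\ge k$, so $a$ is regular.

By induction all iterates are regular, and so are their limits. Applying the two steps to the limits proves the lemma. ∎

## References

1. S. Basak, A. Shapiro, Value-at-Risk-based risk management: optimal policies and asset prices. *Rev. Financ. Stud.* 14 (2001), 371–405.
2. A. Chen, T. Nguyen, M. Stadje, Risk management with multiple VaR constraints. *Math. Methods Oper. Res.* 88 (2018), 297–337.
3. B. Chouaf, S. Pergamenchtchikov, Optimal investment with bounded VaR for power utility functions. arXiv:1002.3681.
4. D. Cuoco, H. He, S. Isaenko, Optimal dynamic trading strategies with risk limits. *Oper. Res.* 56 (2008), 358–368.
5. N. El Karoui, M. Jeanblanc-Picqué, Optimization of consumption with labor income. *Finance Stoch.* 2 (1998), 409–440.
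6. N. El Karoui, M. Jeanblanc, V. Lacoste, Optimal portfolio management with American capital guarantee. *J. Econom. Dynam. Control* 29 (2005), 449–468.
7. S. Emmer, C. Klüppelberg, R. Korn, Optimal portfolios with bounded Capital-at-Risk. *Math. Finance* 11 (2001), 365–384.
8. J. M. Harrison, L. A. Shepp, On skew Brownian motion. *Ann. Probab.* 9 (1981), 309–313.
9. H. He, H. F. Pagès, Labor income, borrowing constraints, and equilibrium asset prices. *Econom. Theory* 3 (1993), 663–696.
10. I. Karatzas, S. E. Shreve, *Methods of Mathematical Finance*. Springer, 1998.
11. J. Keilson, J. A. Wellner, Oscillating Brownian motion. *J. Appl. Probab.* 15 (1978), 300–310.
12. C. Klüppelberg, S. Pergamenchtchikov, Optimal consumption and investment with bounded downside risk measures for logarithmic utility functions. arXiv:1002.2486.
13. C. Klüppelberg, S. Pergamenchtchikov, Optimal consumption and investment with bounded downside risk for power utility functions. arXiv:1002.2487.
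14. H. Kraft, M. Steffensen, A dynamic programming approach to constrained portfolios. *European J. Oper. Res.* 229 (2013), 453–461.
15. S. Nakao, On the pathwise uniqueness of solutions of one-dimensional stochastic differential equations. *Osaka J. Math.* 9 (1972), 513–518.
16. T. H. Nguyen, Optimal investment and consumption with downside risk constraint in jump-diffusion models. arXiv:1604.05584.
17. Z. Shi, B. J. M. Werker, Short-horizon regulation for long-term investors. *J. Bank. Finance* 36 (2012), 3227–3238.
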